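# Differentially Private Data Release over Two Tables without a Curator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private data release over a join is usually studied with one trusted curator who sees every table. We consider two tables with different owners. The owners may interact without limit, but their whole conversation must be differentially private.

Our main result characterizes what they can learn from a join on a common key. Up to polynomial overhead, every protocol is equivalent to repeating a single step: one owner publishes a randomized-response bit per record, and the other runs single-table data release. This is the two-party counterpart of the equivalence between local privacy and statistical queries.

We also determine the cost in accuracy. For arbitrary two-table joins with $n$ tuples and $k$ queries per table, the owners can achieve the curator's error bound plus $\tilde O(\sqrt{kn})$, and the extra term is necessary for $k\le n$. For every fixed workload on a large key join, a factorization norm gives the optimal error up to logarithmic factors.

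## 1 Introduction

Differential privacy (DP) [9] lets a curator answer exponentially many linear queries on a table with nontrivial accuracy [2, 13, 17]. Ghazi, Hu, Kumar and Manurangsi [14] extended this to queries over a join of several tables. Their algorithm begins by computing the join, so one party must be trusted with all the data.

Tables that are worth joining often belong to different organizations [10, 22, 24]. Secure computation can replace the curator under cryptographic assumptions [21]. Without such assumptions, McGregor et al. [20] showed that some accuracy must be lost. Their lower bounds, and the later ones known to us, concern particular functions. We ask the general question: what can two owners privately learn about their join, and how accurately?

### 1.1 Problem Definition

**Joins and queries.** Alice holds a table $R_1(A,B)$ and Bob holds $R_2(B,C)$. Each is a nonnegative integer frequency function on a finite domain and has at most $n$ tuples. Let $d_1(b),d_2(b)$ count the tuples with join value $b$. The join size is $\mathrm{OUT}=\sum_b d_1(b)d_2(b)$, and $\Delta$ is the largest degree $d_j(b)$.

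As in [14], a workload is $\mathcal Q=\mathcal Q_1\times\mathcal Q_2$, where $\mathcal Q_j$ is a family of $[-1,1]$-valued functions on the domain of $R_j$. The answer to $(f,g)\in\mathcal Q$ is
$$\sum_{a,b,c}R_1(a,b)f(a,b)\,R_2(b,c)g(b,c).$$

**Protocols.** The owners follow a randomized protocol with no limit on rounds, communication or computation. The output is a function of the transcript, which includes any public coins. The protocol has *error* $\alpha$ if, with probability at least $2/3$, all its answers are within $\alpha$. Choosing the instance that best fits the answers gives synthetic data with error $2\alpha$.

**Definition 1.1.** A protocol is $(\epsilon,\delta)$-DP if, for all instances $\mathbf I,\mathbf I'$ that differ by adding or removing one tuple and every set $E$ of transcripts,
$$\Pr[E\mid\mathbf I]\le e^\epsilon\Pr[E\mid\mathbf I']+\delta .$$
It is $\epsilon$-DP if $\delta=0$.

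**Key joins.** In a *key join*, $B$ ranges over $[n]$ and each value occurs once in each table. The instance is then a list of records $z_i=(a_i,c_i)\in X\times Y$. Alice holds $\mathbf a=(a_i)$ and Bob holds $\mathbf c=(c_i)$. For protocols defined only on key joins, neighbors differ in one $a_i$ or one $c_i$. Definition 1.1 implies this notion with parameters $(2\epsilon,(1+e^\epsilon)\delta)$.

**Notation.** We assume $\epsilon\le1$. The notation $\tilde O$ hides factors polynomial in $1/\epsilon$ and in the logarithms of $n$, $1/\delta$, the domain size and the workload size.

### 1.2 Prior Work

With a curator, the error depends only logarithmically on the number of queries.

**Theorem 1.2 ([14]).** A curator can answer any workload on a nonempty two-table instance with $(\epsilon,\delta)$-DP and error $\tilde O(\sqrt{\mathrm{OUT}\cdot\Delta}+\Delta)$.

Without a curator, one query can already be costly.

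**Theorem 1.3 ([20]).** For constant $\epsilon$, every $\epsilon$-DP two-party protocol for the inner product of two $n$-bit vectors has error $\Omega(\sqrt n/\log n)$.

Haitner et al. [16] showed that error $o(\sqrt n)$ under computational privacy implies key agreement. Nearly linear gaps are known for specially constructed functions of sensitivity one [20, 5]. Chakraborty, Auddy and Cai [4] study private estimation of a single correlation between two owners.

The local model, in which every record has its own owner, is much better understood. Kasiviswanathan et al. [18] proved it polynomially equivalent to the statistical query model. Edmonds, Nikolov and Ullman [11] characterized noninteractive local query release by a factorization norm. We prove counterparts of both results for two owners.

### 1.3 Our Results

Let $P$ be an unknown distribution on $X\times Y$. A **one-sided query** consists of one function $\phi:X\to[-1,1]$ and a family $\Psi$ of functions $Y\to[-1,1]$, or the same with $X$ and $Y$ exchanged. It is a workload $\mathcal Q_1\times\mathcal Q_2$ in which one factor is a singleton.

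An oracle responds with estimates of $\mathbb E_P[\phi\psi]$ for all $\psi\in\Psi$, each within a given tolerance and otherwise arbitrary. A randomized *one-sided algorithm* has *cost* $s$ if it makes at most $s$ adaptive queries, each with $|\Psi|\le2^s$ and tolerance $1/s$.

**Theorem 1.4 (Characterization).** Consider key joins whose records are drawn independently from $P$. Let outputs lie in a finite set $\mathcal O$, let $d\ge\max\{1,\ln|X\times Y\times\mathcal O|\}$, and let $0<\gamma<1$.

1. Every one-sided algorithm of cost $s$ can be run by an $\epsilon$-DP protocol on $\mathrm{poly}(s,d,1/\epsilon,1/\gamma)$ records. With probability $1-\gamma$, all its queries are answered within tolerance.
2. For every $(\epsilon,\gamma/n)$-DP protocol on $n$ records, there is a one-sided algorithm of cost $\mathrm{poly}(n,d,1/\gamma)$ whose output is within total variation distance $11\gamma$ of the protocol's output. This holds for every $P$ and every valid oracle.

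The theorem applies to every estimation, testing and learning task. It places two-owner privacy strictly between the local and central models, with an exponential gap on each side (Example 3.2).

Next we return to arbitrary instances and find the cost of removing the curator from Theorem 1.2.

**Theorem 1.5.** Let $k=\min\{|\mathcal Q_1|,|\mathcal Q_2|\}$ and $\delta>0$. There is a two-round $(\epsilon,\delta)$-DP protocol whose error on every two-table instance is
$$\tilde O\Big(\sqrt{\textstyle\sum_b d_1(b)d_2(b)(d_1(b)+d_2(b))}+\sqrt{kn}\Big)\le\tilde O\big(\sqrt{\mathrm{OUT}\cdot\Delta}+\sqrt{kn}\big).$$

**Theorem 1.6.** Let $\epsilon$ be sufficiently small, $n$ sufficiently large, and $\delta\le n^{-4}$.

1. For every $k$ there is a workload with $|\mathcal Q_1|=|\mathcal Q_2|=k$ and $|X|=|Y|\le2k$ on which every $(\epsilon,\delta)$-DP protocol has error $\Omega(\min\{n,\sqrt{kn}/\epsilon\})$ for some key join.
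2. No $(\epsilon,\delta)$-DP protocol distinguishes an empty join from a join of size $\Omega(\min\{n,\sqrt n/\epsilon\})$ with probability $2/3$, even when $\Delta=1$ and the domain has size $O(n^2)$.

For $k=n$, a curator has error $\tilde O(\sqrt n)$ on key joins, while two owners do essentially no better than answering zero. Without privacy, exchanging $O(\log k)$ random records would give error $n/100$. The obstacle is therefore not communication.

Finally, Section 4.3 defines a factorization norm $\Gamma(\mathcal Q)$ for any finite family of functions $q:X\times Y\to\mathbb R$. The answer to $q$ on a key join is $\sum_i q(a_i,c_i)$.

**Theorem 1.7.** Fix $\mathcal Q$ with $\Gamma(\mathcal Q)>0$ and a sufficiently small $\epsilon$. Let $L=\log_2(2|\mathcal Q|)$. On key joins with sufficiently large $n$:

- some $\epsilon$-DP protocol has error $O(\Gamma(\mathcal Q)\sqrt{nL}/\epsilon)$;
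- every $(\epsilon,n^{-4})$-DP protocol has worst-case error $\Omega(\Gamma(\mathcal Q)\sqrt n/(\epsilon L))$.

The implied constants are absolute.

All of these results are information-theoretic. We do not bound running time.

## 2 Preliminaries

**Transcripts.** Grouping message probabilities by speaker gives the rectangle property
$$\Pr[\tau\mid\mathbf a,\mathbf c]=f_\tau(\mathbf a)\,g_\tau(\mathbf c).$$
We write sums over transcripts. For continuous transcripts, read these as integrals of densities.

For a protocol $\Pi$ run on $n$ independent records from $P$, let $\Pi_P$ be the law of the transcript and $\mathcal O_P$ the law of the output. Total variation distance is $\mathrm{TV}(p,p')=\sum_x(p(x)-p'(x))_+$.

**Randomized response.** Let $\kappa=\tanh(\epsilon/2)$. For $x\in[-1,1]$, publishing a random sign with mean $\kappa x$ is $\epsilon$-DP.

**Single-table release.** Let $\mathcal F$ be a family of $[-1,1]$-valued linear queries on a table with $n$ tuples from a domain $D$. Each of the following holds with probability $1-\beta$.

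- An $(\epsilon,\delta)$-DP algorithm has error $\sqrt{n+1}\cdot\mathrm{poly}(1/\epsilon,\log(|D||\mathcal F|/\delta\beta))$, even when $n$ is private ([17]; see [14, Appendix A]).
- An $\epsilon$-DP algorithm has error $\alpha n$ once $n\ge\mathrm{poly}(1/\alpha,1/\epsilon,\log(|D||\mathcal F|/\beta))$ [2].

We need a weighted form, obtained by bucketing as in [14].

**Lemma 2.1.** Suppose that $|f|\le h$ for all $f\in\mathcal F$, where $h:D\to[0,\infty)$ is public. An $(\epsilon,\delta)$-DP algorithm answers $\mathcal F$ on a table $R$ within $\tilde O\big((\sum_tR(t)h(t)^2)^{1/2}\big)$, with probability $1-\beta$. Here $\tilde O$ also hides powers of $\log(1/\beta)$.

*Proof.* First let $h=1$. Add to the table size a shifted, truncated Laplace variable supported on $[0,b_0]$, where $b_0=O(\epsilon^{-1}\log(2/\delta))$. Answer zero if the result is at most $b_0$, and otherwise run the first algorithm above. The error is $\tilde O(\sqrt n)$, and it is exactly zero on an empty table.

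In general, apply this to each class $\{t:2^{j-1}<h(t)\le2^j\}$. The classes are disjoint, so privacy is preserved. If class $j$ has $n_j$ tuples, the total error is $\tilde O(\sum_j2^j\sqrt{n_j})$. Classes more than $\log_2 n$ below the highest nonempty class are dominated by it. Apply Cauchy–Schwarz to the others. ∎

## 3 One-Sided Queries

In this section we prove Theorem 1.4.

### 3.1 From Algorithms to Protocols

Use a fresh batch of records for each query $(\phi,\Psi)$. Say $\phi$ is on Alice's side. She publishes a sign $\xi_i$ with mean $\kappa\phi(a_i)$ for each record in the batch. Bob runs $\epsilon$-DP single-table release on the tuples $(\xi_i,c_i)$, with the queries $\xi\psi(c)$ for $\psi\in\Psi$.

These queries have expectations $\kappa\,\mathbb E_P[\phi\psi]$. With a batch of polynomial size, the sampling error and the release error of the averages are both at most $\kappa/(2s)$, except with probability $\gamma/s$. Each $a_i$ and each $c_i$ is used in just one $\epsilon$-DP message. This proves part 1.

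### 3.2 Comparing Two Distributions

Call a $\{0,1\}$-valued function on $X$ or on $Y$ a *probe*. For a real matrix $Z$ indexed by $X\times Y$ and a function $\phi$ on $X$, put
$$\|Z\|_\phi=\sum_c\Big|\sum_a\phi(a)Z(a,c)\Big|=\max_{\psi:Y\to[-1,1]}\langle Z,\phi\psi\rangle .$$
For $\phi$ on $Y$, exchange the two sides.

**Lemma 3.1.** For every $(\epsilon,\delta)$-DP protocol $\Pi$ and every distribution $P_0$, there is a distribution $\mathcal D(P_0)$ on probes such that, for every $P$,
$$\mathrm{TV}(\Pi_{P_0},\Pi_P)\le4n\delta+60n\,\mathbb E_{\phi\sim\mathcal D(P_0)}\|P-P_0\|_\phi .$$

The essential point is that the probes do not depend on $P$.

**A first attempt.** One could replace the records one at a time, as is done for pan-private algorithms [6]. This gives a product function that separates $P$ from $P_0$. But that function depends on the other records, and hence on $P$.

We instead track Bob's entire view, and count only the probability mass that is *lost* relative to $P_0$. Lost mass is bounded pointwise by quantities that depend on $P_0$ alone.

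*Proof.* Consider the view $(z_{\le i},c_{>i},\tau)$ in two experiments. In the first, all records come from $P_0$. In the second, records $1,\dots,i$ come from $P_0$ and the rest from $P$. Let $t_i$ be the total variation distance between the two laws. Then $t_n=0$ and $t_0\ge\mathrm{TV}(\Pi_{P_0},\Pi_P)$.

Fix $i$ and put $\omega=(z_{<i},c_{>i},\tau)$. Given $z_i=(a,c)$, the probabilities of $\omega$ in the two experiments are $F_\omega(a)G_\omega(c)$ and $F'_\omega(a)G_\omega(c)$, where
$$F_\omega(a)=\prod_{j<i}P_0(z_j)\sum_{a_{>i}}f_\tau(a_{<i},a,a_{>i})\prod_{j>i}P_0(z_j),\qquad G_\omega(c)=g_\tau(c_{<i},c,c_{>i}).$$
The function $F'_\omega$ has $P$ in place of $P_0$ for $j>i$. Dropping the subscript $\omega$,
$$t_i=\sum_{\omega,a,c}P_0(a,c)\,(F(a)-F'(a))_+\,G(c),$$
$$t_{i-1}=\sum_{\omega,c}\Big(\sum_a\big[P_0(a,c)F(a)-P(a,c)F'(a)\big]G(c)\Big)_+ .$$

*Clipping.* Fix a record $(a^*,c^*)$ and let $M=2e$. Put
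$$\bar F=\min\{F,MF(a^*)\},\qquad\bar G=\min\{G,MG(c^*)\}.$$
Given $z_i=(a,c)$, let $p$ be the probability of $\{\omega:F(a)>MF(a^*)\}$ in the first experiment. Given $z_i=(a^*,c)$, the same event has probability at most $p/M$. Privacy gives $p\le p/2+\delta$, so $p\le2\delta$. The same argument applies to $G$. Hence, for every $(a,c)$,
$$\sum_\omega\big(F(a)G(c)-\bar F(a)\bar G(c)\big)\le4\delta. \tag{1}$$

*The step.* Let $Z=P-P_0$ and $D=(\bar F-F')_+$. Then
$$F'\ge\bar F-D\ge0,\qquad D\le(F-F')_+ .$$
By (1) and the bound $F'G\ge(\bar F-D)\bar G$,
$$t_{i-1}\le4\delta+\sum_{\omega,c}\bar G(c)\Big|\sum_aZ(a,c)\bar F(a)\Big|+\sum_{\omega,a,c}P(a,c)D(a)\bar G(c).$$
In the last sum, write $P=P_0+Z$. The part with $P_0$ is at most $t_i$. In the part with $Z$, use $0\le D\le\bar F$. This gives
$$t_{i-1}\le t_i+4\delta+\sum_{\omega,c}\bar G(c)\Big|\sum_aZ(a,c)\bar F(a)\Big|+\sum_{\omega,a}\bar F(a)\Big|\sum_cZ(a,c)\bar G(c)\Big|.$$

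The weights $w(\omega)=F(a^*)G(c^*)$ form a probability distribution, and terms with $w(\omega)=0$ vanish. For the other terms, the functions $\phi_\omega=\bar F/(MF(a^*))$ and $\psi_\omega=\bar G/(MG(c^*))$ take values in $[0,1]$. Since $M^2<30$,
$$t_{i-1}\le t_i+4\delta+30\,\mathbb E_{\omega\sim w}\big[\|Z\|_{\phi_\omega}+\|Z\|_{\psi_\omega}\big].$$
None of $w,\phi_\omega,\psi_\omega$ depends on $P$.

To sample from $\mathcal D(P_0)$, choose $i$ uniformly and $\omega\sim w$. Pick $\phi_\omega$ or $\psi_\omega$ with equal probability, and threshold it at a uniform point of $[0,1]$. By convexity, thresholding does not decrease the expected norm. Summing over $i$ proves the lemma. ∎

**Example 3.2.** Let $\chi_u(x)=(-1)^{\langle u,x\rangle}$, where $u\in\{0,1\}^\ell$ is unknown and nonzero. Take $\epsilon$ constant and $\delta=o(1/n)$.

Suppose Bob holds uniform $c_i$ and Alice holds $\chi_u(c_i)$. A single one-sided query finds $u$, so $\mathrm{poly}(\ell)$ records suffice. Sequentially interactive local protocols need $2^{\Omega(\ell)}$ records [18].

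Now suppose $(a_i,c_i)$ is uniform subject to $\chi_u(a_i)=\chi_u(c_i)$. A curator finds $u$ from $O(\ell)$ records with the exponential mechanism. For uniform $P_0$, the norm $\|P-P_0\|_\phi$ is the absolute Fourier coefficient $|\hat\phi(u)|$. Its average over $u$ is $O(2^{-\ell/2})$ by Parseval's identity. By Lemma 3.1, two owners need $2^{\Omega(\ell)}$ records.

### 3.3 From Protocols to Algorithms

Lemma 3.1 does not yet give a simulation. The norm $\|\cdot\|_\phi$ is a maximum over doubly exponentially many functions $\psi$, and a query may contain only exponentially many. We reduce the number by convexity. From now on, $\delta\le\gamma/n$.

**Lemma 3.3.** The distributions on $X\times Y$ can be covered by $2^{\mathrm{poly}(n,d,1/\gamma)}$ compact convex sets, called *cells*, such that $\mathrm{TV}(\mathcal O_P,\mathcal O_{P'})\le5\gamma$ whenever $P$ and $P'$ share a cell.

*Proof.* Fix $i$ and all records other than the $i$th. Let $p_z$ be the output law when $z_i=z$, and fix a record $z^*$. Changing both halves of a record gives
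$$\sum_o\big(p_z(o)-e^2p_{z^*}(o)\big)_+\le4\delta .$$
For each $o$ with $p_{z^*}(o)>0$, put $h_o(z)=\min\{1,p_z(o)/(e^2p_{z^*}(o))\}$. Then
$$\mathrm{TV}(\mathbb E_{z\sim P}\,p_z,\mathbb E_{z\sim P'}\,p_z)\le4\delta+e^2\max_o|\langle P-P',h_o\rangle|.$$
Let $\mathcal H$ collect these functions over all $i$, all $o$ and all values of the other records. Then $|\mathcal H|\le ne^{dn}$. Replacing records one at a time gives
$$\mathrm{TV}(\mathcal O_P,\mathcal O_{P'})\le4\gamma+e^2n\max_{h\in\mathcal H}|\langle P-P',h\rangle|.$$

By Hoeffding's inequality, every $P$ is within $\gamma/(15n)$, on all of $\mathcal H$, of the empirical distribution of some list of $N=O(n^2\gamma^{-2}\log(2|\mathcal H|))$ records. For each of the at most $e^{dN}$ lists, take as a cell all distributions this close to it. Since $2e^2<15$, the claim follows. ∎

Put $\eta=\gamma/(60n)$. Given $P_0$, call a cell $K$ *far* if
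$$\mathbb E_{\phi\sim\mathcal D(P_0)}\|P'-P_0\|_\phi\ge\eta\quad\text{for every }P'\in K.$$
There are finitely many probes, and $K$ is compact and convex. For a far cell, the minimax theorem therefore gives one $[-1,1]$-valued function $\psi_{K,\phi}$ for each probe $\phi$, on the opposite side, such that
$$\mathbb E_{\phi\sim\mathcal D(P_0)}\langle P'-P_0,\phi\psi_{K,\phi}\rangle\ge\eta\quad\text{for every }P'\in K. \tag{2}$$

**Our algorithm.** We improve a reference distribution by multiplicative weights, as in Feldman's characterization of statistical queries [12]. Let $m=\lceil128d/\eta^2\rceil+1$ and $J=\lceil(4/\eta)\ln(m/\gamma)\rceil$.

> **Algorithm 1: Simulate($\Pi$)**
>
> 1. Let $P_0$ be uniform on $X\times Y$.
> 2. Draw $J$ probes independently from $\mathcal D(P_0)$. For each probe $\phi$, ask the query $(\phi,\{\psi_{K,\phi}:K\text{ far}\})$ with tolerance $\eta/8$.
> 3. If the answer for some $h=\phi\psi_{K,\phi}$ exceeds $\mathbb E_{P_0}h+\eta/4$, multiply $P_0$ by $e^{\eta h/8}$, normalize, and return to step 2.
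> 4. Otherwise, run $\Pi$ on $n$ independent records from $P_0$ and return its output.

*Proof of Theorem 1.4, part 2.* At each update, $\langle P-P_0,h\rangle\ge\eta/8$. By Hoeffding's lemma, $\mathrm{KL}(P\|P_0)$ then decreases by at least $(\eta/8)^2/2$. It starts at no more than $d$, so step 2 runs at most $m$ times. Together with Lemma 3.3, this bounds the cost.

Fix a cell $K$ containing $P$, and suppose $K$ is far in some iteration. The quantity $\langle P-P_0,\phi\psi_{K,\phi}\rangle$ is at most $2$. By (2), it exceeds $\eta/2$ with probability at least $\eta/4$, and any such probe forces an update. So the algorithm stops while $K$ is far with probability at most $me^{-J\eta/4}\le\gamma$.

If $K$ is not far at the end, some $P'\in K$ has $\mathbb E_\phi\|P'-P_0\|_\phi<\eta$. Lemma 3.1 gives $\mathrm{TV}(\mathcal O_{P_0},\mathcal O_{P'})\le5\gamma$, and Lemma 3.3 gives $\mathrm{TV}(\mathcal O_{P'},\mathcal O_P)\le5\gamma$. The total distance is at most $11\gamma$. ∎

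## 4 Optimal Error

We now give sharp bounds for data release. Proofs omitted here are in Appendices A and B.

### 4.1 A Protocol for Two-Table Joins

For $f\in\mathcal Q_1$ and $g\in\mathcal Q_2$, put
$$r_f(b)=\sum_aR_1(a,b)f(a,b),\qquad s_g(b)=\sum_cR_2(b,c)g(b,c).$$
The answer to $(f,g)$ is $\langle r_f,s_g\rangle$. By symmetry, assume $k=|\mathcal Q_1|$.

The owners first publish approximations to these vectors. They then cancel the first-order errors, using the identity behind Beaver's multiplication protocol [1]. Each of the four messages has privacy budget $(\epsilon/2,\delta/2)$.

> **Algorithm 2: TwoOwners**
>
> 1. Alice publishes $\hat r_f(b)=r_f(b)+N(0,\sigma^2)$ for all $f,b$, where $\sigma=\tilde O(\sqrt k)$ is calibrated to $\ell_2$-sensitivity $\sqrt k$. For each $b$, Bob applies Lemma 2.1 with $h=1$ to his tuples with that join value, and publishes estimates $\hat s_g(b)$.
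> 2. Alice releases all $\langle r_f,\hat s_g\rangle$ by Lemma 2.1, with $h(a,b)=\max_g|\hat s_g(b)|$. Bob releases all $\langle\hat r_f,s_g\rangle$, with $h(b,c)=\max_f|\hat r_f(b)|$.
> 3. For each $(f,g)$, output the sum of the two released values minus $\langle\hat r_f,\hat s_g\rangle$.

*Proof of Theorem 1.5.* Each tuple is used in two messages, so privacy follows by composition.

**Error analysis.** Choose the failure probabilities small enough for a union bound over keys and queries. Then $|\hat r_f(b)|\le d_1(b)+\tilde O(\sqrt k)$ and $|\hat s_g(b)-s_g(b)|\le\tilde O(\sqrt{d_2(b)})$. In particular, $|\hat s_g(b)|\le\tilde O(d_2(b))$.

The two releases in step 2 therefore have errors
$$\tilde O\Big(\sqrt{\textstyle\sum_bd_1(b)d_2(b)^2}\Big)\quad\text{and}\quad\tilde O\Big(\sqrt{\textstyle\sum_bd_2(b)d_1(b)^2}+\sqrt{kn}\Big).$$
The remaining error is given by
$$\langle r,\hat s\rangle+\langle\hat r,s\rangle-\langle\hat r,\hat s\rangle=\langle r,s\rangle-\langle\hat r-r,\hat s-s\rangle.$$
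Given $\hat s$, the last term is a centered Gaussian with variance $\sigma^2\|\hat s-s\|_2^2=\tilde O(kn)$. ∎

### 4.2 Lower Bounds

Lemma 3.1 loses a factor of $n$. When $P_0$ is a product distribution, we can reduce the loss to $\epsilon\sqrt n$.

Let $\mu,\nu$ be distributions with full support on $X,Y$. A kernel $U:X\times Y\to\mathbb R$ acts from $L^2(\nu)$ to $L^2(\mu)$ by
$$(Uh)(a)=\mathbb E_{c\sim\nu}U(a,c)h(c).$$
It is *centered* if $U1=0$ and $U^*1=0$. It is a *partial isometry* if all its nonzero singular values equal one.

**Lemma 4.1.** Let $\Pi$ be $(\epsilon,\delta)$-DP on key joins, with $\epsilon\le1/20$, and let $P_0=\mu\otimes\nu$. There are positive semidefinite operators $S$ on $L^2(\mu)$ and $T$ on $L^2(\nu)$, each of trace at most $2\epsilon^2n$, with the following property. Write
$$\mathcal E(V)=\operatorname{tr}(SVV^*)+\operatorname{tr}(TV^*V).$$
Let $V$ be any centered partial isometry, and let $\theta\ge0$ satisfy $\theta V\ge-1/2$ pointwise. Then $P=(1+\theta V)P_0$ satisfies
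$$\mathrm{TV}(\Pi_{P_0},\Pi_P)\le3\theta\sqrt{\mathcal E(V)}+O\Big(n\sqrt{\delta(1+\max|\theta V|)}\Big).$$

The operators $S$ and $T$ describe how the protocol spends its privacy budget, and they are fixed before $V$ is chosen. Related inequalities with a communication budget appear in [3, 7, 15].

**From testing to error.** Suppose the true answer to a query has means differing by $G$ under $P_0^n$ and $P^n$, and standard deviation at most $G/20$ under each. By Chebyshev's inequality, it is within $G/4$ of its mean with probability $0.96$. An estimate with error below $G/4$ with probability $0.66$ then distinguishes the two laws with advantage at least $0.24$. So $\mathrm{TV}(\Pi_{P_0},\Pi_P)\le0.2$ forces error at least $G/4$.

*Proof of Theorem 1.6.* Passing to replacement neighbors changes $\epsilon$ and $\delta$ only by constant factors.

For part 1, let $X=Y=\{0,1\}^\ell$ with $\ell=\lceil\log_2(k+1)\rceil$, and let $\mu,\nu$ be uniform. Let $\mathcal Q_1=\mathcal Q_2$ consist of $k$ nonconstant characters $\chi_u$. Put $V_u(a,c)=\chi_u(a)\chi_u(c)$.

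By orthonormality, $\sum_u\mathcal E(V_u)\le4\epsilon^2n$, so some $u$ has $\mathcal E(V_u)\le4\epsilon^2n/k$. Take
$$\theta=\min\Big\{\frac12,\frac{\sqrt k}{60\epsilon\sqrt n}\Big\}.$$
By Lemma 4.1, the transcript laws are within $0.1+o(1)$. The query $(\chi_u,\chi_u)$ has means $0$ and $\theta n$, and standard deviation at most $\sqrt n\le\theta n/20$. The error is therefore at least $\theta n/4$.

For part 2, let $X=Y=[N]$ with $N=100n$, and let $\mu,\nu$ be uniform. Give Alice the join values $(i,a_i)$ and Bob the join values $(i,c_i)$. The join size is $|\{i:a_i=c_i\}|$.

The kernel $V(a,c)=N\cdot\mathbf 1[a=c]-1$ is the projection onto mean-zero functions, so $\mathcal E(V)\le4\epsilon^2n$. Take $\theta$ as above with $k=1$. The transcript laws are again within $0.1+o(1)$. Under $P_0$, the join is empty with probability at least $0.99$. Under $P$, its size is at least $\theta n/2$ with probability $1-o(1)$. A protocol that succeeds with probability $2/3$ would distinguish the laws with advantage above $0.3$, a contradiction. ∎

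### 4.3 Arbitrary Workloads

Theorem 1.4 suggests splitting a workload in two. One part uses a fixed feature vector of Alice's record, and the other uses a fixed feature vector of Bob's.

**Definition 4.2.** For $\mu,\nu$ of full support, $\Gamma_{\mu,\nu}(\mathcal Q)$ is the infimum of all $\Gamma\ge0$ with the following property. There are maps $\phi$ on $X$ and $\psi$ on $Y$ into a Euclidean unit ball such that every $q\in\mathcal Q$ can be written as
$$q(a,c)=\langle\phi(a),\psi_q(c)\rangle+\langle\phi_q(a),\psi(c)\rangle+f_q(a)+g_q(c) \tag{3}$$
with $\mathbb E_\mu|\phi_q|^2+\mathbb E_\nu|\psi_q|^2\le\Gamma^2$. Set $\Gamma(\mathcal Q)=\sup_{\mu,\nu}\Gamma_{\mu,\nu}(\mathcal Q)$.

Taking the $\phi(a)$ to be standard basis vectors shows that $\Gamma(\mathcal Q)$ is finite. The protocol for Theorem 1.7 estimates the two marginals and then publishes noisy copies of $\phi(a_i)$ and $\psi(c_i)$. The lower bound applies Lemma 4.1 to a dual solution of (3).

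## 5 Conclusions and Discussion

For two owners of a key join, randomized response and single-table release are enough, up to polynomial overhead. Three directions remain open.

**Three or more owners.** The direct extension of Theorem 1.4 is false. Appendix C gives a task that three owners solve from a constant number of records, but that has exponential one-sided cost. The protocol uses pairs of records. We do not know whether queries on blocks of records restore the equivalence.

**Small instances.** Theorem 1.7 requires $n$ to be large in terms of the workload. A workload-specific bound that is tight for every $n$ would have to account for approximate decompositions as well as exact ones.

**Computational privacy.** Cryptography circumvents our lower bounds. It would be interesting to show, in the spirit of [16], that every task separating computational from information-theoretic two-owner privacy implies key agreement.

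## A Proof of Lemma 4.1

We construct a joint law of transcript and data whose transcript has law $\Pi_{P_0}$, but which is close to the real experiment under $P$. The construction uses sequential coupling [19] and tensorization of maximal correlation [23]. The near-uniformity of posteriors in Step 1 is the starting point of [20]. Write $U=\theta V$.

**Step 1: Posteriors.** Under $P_0$, the rectangle property makes $\mathbf a$ and $\mathbf c$ independent given $\tau$. Let $F^\circ_\tau,G^\circ_\tau$ be their posterior densities with respect to $\mu^n,\nu^n$. Let $\alpha_i^\circ$ be the density of $a_i$ given $(\tau,a_{<i})$.

For fixed $a$, the value $\alpha^\circ_i(a)$ is the likelihood ratio between the law of $(\tau,a_{<i})$ given $a_i=a$ and its unconditional law. Privacy therefore gives
$$\mathbb E(\alpha_i^\circ(a)-e^\epsilon)_+\le\delta,\qquad\mathbb E(e^{-\epsilon}-\alpha_i^\circ(a))_+\le\delta .$$
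Clip $\alpha_i^\circ$ to $[e^{-\epsilon},e^\epsilon]$. Then raise or lower its values within this interval to restore mean one. The resulting density $\alpha_i$ is within expected total variation distance $2\delta$ of $\alpha_i^\circ$. On prefixes of probability zero, set $\alpha_i=1$.

Put $F_\tau=\prod_i\alpha_i(a_i)$. Coupling one coordinate at a time gives $\mathbb E_\tau\mathrm{TV}(F_\tau,F^\circ_\tau)\le2n\delta$. Define $\beta_i$ and $G_\tau$ in the same way for Bob.

With $\tau\sim\Pi_{P_0}$, $\mathbf a\sim F_\tau$ and $\mathbf c\sim G_\tau$, set
$$S=\sum_i\mathbb E[(\alpha_i-1)\otimes(\alpha_i-1)],\qquad T=\sum_i\mathbb E[(\beta_i-1)\otimes(\beta_i-1)].$$
Each has trace at most $n(e^\epsilon-1)^2\le2\epsilon^2n$, and neither depends on $V$. Let $e_i=\|V^*\alpha_i\|^2+\|V\beta_i\|^2$. Since $V$ is centered, $\sum_i\mathbb Ee_i=\mathcal E(V)$.

**Step 2: The coupling.** Draw $\tau\sim\Pi_{P_0}$, and then draw the records in order. Given the past, define
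$$r=U\beta_i,\qquad s=U^*\alpha_i,\qquad t_i=\langle\alpha_i,U\beta_i\rangle,\qquad w(a,c)=t_i-r(a)-s(c).$$
Draw $(a_i,c_i)$ with density
$$\alpha_i(a)\beta_i(c)\big(1+U(a,c)+w(a,c)\big) \tag{4}$$
with respect to $P_0$.

Every row and column of $U$ has mean zero and entries at least $-1/2$, so its mean absolute value is at most one. Hence $|r|,|s|,|t_i|\le e^\epsilon-1$ and $|w|\le1/6$. Thus (4) is positive. Integrating out either variable shows that its marginals are $\alpha_i$ and $\beta_i$. Given $\tau$, the vectors $\mathbf a$ and $\mathbf c$ therefore have laws $F_\tau$ and $G_\tau$. All expectations below refer to this experiment.

Put
$$\Lambda_i=\ln\frac{1+U+w}{1+U}(a_i,c_i),\qquad\Lambda=\sum_i\Lambda_i .$$
Then $|\Lambda|\le n$. Under the product of $\alpha_i$ and $\beta_i$, the function $w$ has mean $-t_i$. Its second moment is at most $\mathbb E_{\alpha_i}r^2+\mathbb E_{\beta_i}s^2\le e^\epsilon\theta^2e_i$. Using $\ln(1+x)\le x$,
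$$\mathbb E[\Lambda_i\mid\text{past}]\le\mathbb E_{\alpha_i\otimes\beta_i}\Big[w+\frac{w^2}{1+U}\Big]\le-t_i+3\theta^2e_i. \tag{5}$$

**Step 3: The linear term.** Let $h(a)$ and $h'(c)$ have mean zero under $\alpha_i$ and $\beta_i$. Their covariance under (4) is $\langle\alpha_ih,U(\beta_ih')\rangle$. In absolute value, this is at most $e^\epsilon\theta$ times the product of their standard deviations.

Now fix $\tau$, and take any functions $H(\mathbf a)$ and $H'(\mathbf c)$. The conditional expectation of $H$ given the first $j$ records depends only on $a_{\le j}$, and similarly for $H'$. Apply the one-step bound to their martingale differences and sum over $j$. This gives
$$|\operatorname{Cov}(H,H'\mid\tau)|\le\theta\,\mathbb E[H^2+H'^2\mid\tau]. \tag{6}$$

Write $V=\sum_lu_l\otimes v_l$ with orthonormal families $(u_l)$ and $(v_l)$. Then
$$t_i=\theta\sum_l\langle\alpha_i,u_l\rangle\langle\beta_i,v_l\rangle .$$
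By (6), $\mathbb Et_i$ changes by at most $\theta^2\mathbb Ee_i$ if $\mathbf a$ and $\mathbf c$ are instead drawn independently given $\tau$.

In that independent experiment, $t_i$ has the same mean as $U(a_i,c_i)$. That experiment is within total variation distance $4n\delta$ of the real one under $P_0$, where $U(a_i,c_i)$ has mean zero. Combining this with (5),
$$\mathbb E\Lambda\le4\theta^2\mathcal E(V)+8n^2\delta\max|U|. \tag{7}$$

**Step 4: Comparison.** The likelihood ratio of the real experiment under $P$ to the coupled experiment is
$$\frac{F^\circ_\tau G^\circ_\tau}{F_\tau G_\tau}\,e^{-\Lambda}.$$
Let $\rho=\min\{1,F^\circ_\tau/F_\tau\}\cdot\min\{1,G^\circ_\tau/G_\tau\}$. Then $\mathbb E(1-\rho)\le4n\delta$ and $\mathbb E[\rho e^{-\Lambda}]\le1$.

We use Cauchy–Schwarz and the inequality $(1-e^{-x})_+^2\le2(e^{-x}-1+x)$:
$$\begin{aligned}\mathrm{TV}(\Pi_{P_0},\Pi_P)&\le\mathbb E(1-\rho e^{-\Lambda})_+\\&\le4n\delta+\sqrt{2\,\mathbb E[\rho(e^{-\Lambda}-1+\Lambda)]}\\&\le4n\delta+\sqrt{2(\mathbb E\Lambda+8n^2\delta)}.\end{aligned}$$
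Substituting (7) proves the lemma. ∎

## B Proof of Theorem 1.7

Write $\Gamma=\Gamma(\mathcal Q)$. Throughout, $\mathcal Q$ and $\epsilon$ are fixed and $n\to\infty$.

### B.1 Upper Bound

The protocol has three rounds, each with budget $\epsilon/3$.

**Round 1.** Each owner publishes a histogram with Laplace noise. Project these to distributions and mix each equally with the uniform distribution, obtaining $\mu,\nu$. With probability $1-o(1)$, the empirical marginals are pointwise at most $2\mu$ and $2\nu$.

Choose a decomposition (3) with bound $2\Gamma$. Since $\mu,\nu$ are bounded below, all functions in it can be taken bounded independently of $n$.

**Round 2.** We use a Gaussian version of the randomizer of [8]. Let $\kappa=\tanh(\epsilon/6)$, and let $\zeta_i$ be independent public standard Gaussian vectors. Alice publishes a sign $\xi_i$ with mean $\kappa|\phi(a_i)|\operatorname{sign}\langle\zeta_i,\phi(a_i)\rangle$. Then
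$$\hat\phi_i=\sqrt{\pi/2}\;\xi_i\zeta_i/\kappa$$
has mean $\phi(a_i)$. For every vector $y$, the variable $\langle\hat\phi_i-\phi(a_i),y\rangle$ is $O(|y|/\epsilon)$-subgaussian. Bob does the same for $\psi(c_i)$.

**Round 3.** For every $q$, Bob releases
$$\sum_i\big(\langle\hat\phi_i,\psi_q(c_i)\rangle+g_q(c_i)\big)$$
by the Laplace mechanism. Alice releases the symmetric sums. The sensitivity is determined by the public messages, and is $O(\sqrt{\log n})$ with probability $1-o(1)$. The Laplace noise is therefore $o(\sqrt n)$ with probability $1-o(1)$.

The output is the sum of the two releases. By (3), its remaining error is $O(\Gamma\sqrt n/\epsilon)$-subgaussian. A union bound over $\mathcal Q$ gives the upper bound.

### B.2 Lower Bound

**Lemma B.1.** There are $\mu,\nu$ of full support, a distribution $p$ on $\mathcal Q$, and centered kernels $U_q$ such that
$$\mathbb E_pU_qU_q^*\preceq I,\qquad\mathbb E_pU_q^*U_q\preceq I,\qquad\mathbb E_p\langle U_q,q\rangle_{\mu\otimes\nu}\ge\Gamma/6 .$$

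*Proof.* Choose $\mu_0,\nu_0$ with $\Gamma_{\mu_0,\nu_0}\ge\Gamma/2$. Let $D_\mu$ denote the diagonal matrix of $\mu$. Let $G,H$ be the Gram matrices of $\phi,\psi$. They range over the positive semidefinite matrices with diagonal entries at most one.

By least-squares duality, the least value of $\mathbb E_{\mu_0}|\phi_q|^2+\mathbb E_{\nu_0}|\psi_q|^2$ in (3) is $\sup_Z\{2\langle Z,q\rangle-N_{G,H}(Z)\}$. Here $Z$ ranges over matrices with zero row and column sums, and
$$N_{G,H}(Z)=\operatorname{tr}(GZD_{\nu_0}^{-1}Z^\top)+\operatorname{tr}(HZ^\top D_{\mu_0}^{-1}Z).$$
The objective is affine in $(G,H)$ and concave in $Z$. By the minimax theorem, there are $p$ and $(Z_q)$ with
$$2\,\mathbb E_p\langle Z_q,q\rangle-t^2\ge\Gamma^2/8,\qquad\text{where }t^2=\max_{G,H}\mathbb E_pN_{G,H}(Z_q).$$
Hence $t>0$ and $\mathbb E_p\langle Z_q,q\rangle\ge t\Gamma/\sqrt8$.

For $M\succeq0$, semidefinite duality gives $\max_G\operatorname{tr}(GM)=\min\{\operatorname{tr}D:D\text{ diagonal},\,D\succeq M\}$. So there are distributions $\mu_1,\nu_1$ with
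$$\mathbb E_pZ_qD_{\nu_0}^{-1}Z_q^\top\preceq t^2D_{\mu_1},\qquad\mathbb E_pZ_q^\top D_{\mu_0}^{-1}Z_q\preceq t^2D_{\nu_1}.$$
Take $\mu=(\mu_0+\mu_1)/2$ and $\nu=(\nu_0+\nu_1)/2$. Both inequalities then hold with $\mu,\nu$ throughout and $4t^2$ in place of $t^2$. The kernels $U_q(a,c)=Z_q(a,c)/(2t\mu(a)\nu(c))$ have the required properties. ∎

Each $q$ differs from its centered part by a function of the form $f(a)+g(c)$. The owners can release the sums of these functions with error $o(\sqrt n)$, at the cost of doubling $\epsilon$. We may therefore assume that every $q$ is centered.

Fix a protocol, and take $\mathcal E$ from Lemma 4.1. Write $\|q\|_*$ for the trace norm of $q$ as an operator, and let $c_0=1/200$.

**Claim.** There are $q$, a centered partial isometry $V$, and $g=\max\{\|q\|_*,\Gamma/L\}$ such that
$$\langle V,q\rangle_{\mu\otimes\nu}>c_0\,g\sqrt{\mathcal E(V)/(\epsilon^2n)}. \tag{8}$$
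Moreover, $V$ belongs to a finite list that does not depend on $n$ or on the protocol.

*Proof.* If some $q$ has $\|q\|_*\ge\Gamma/L$, take $V$ from its polar decomposition. Then $\langle V,q\rangle=g$ and $\mathcal E(V)\le4\epsilon^2n$, which gives (8).

Otherwise $g=\Gamma/L$ for every $q$. Let $V_{q,\lambda}$ be obtained from $U_q$ by replacing singular values above $\lambda$ with one and the others with zero. Then
$$\mathbb E_p\int_0^\infty\langle V_{q,\lambda},q\rangle\,d\lambda\ge\Gamma/6 ,$$
and the integrand is at most $\|q\|_*\le\Gamma$.

The range $\lambda\le1/24$ contributes at most $\Gamma/24$. Since $\|U_q\|\le p(q)^{-1/2}$, the range $\lambda\ge24|\mathcal Q|$ involves only queries with $\sqrt{p(q)}\le1/(24|\mathcal Q|)$. It too contributes at most $\Gamma/24$. The middle range thus contributes at least $\Gamma/12$.

On the other hand, $\lambda^2\mathcal E(V_{q,\lambda})\le\mathcal E(U_q)$, and Lemma B.1 gives $\mathbb E_p\mathcal E(U_q)\le4\epsilon^2n$. If (8) failed for every $V_{q,\lambda}$, the middle range would contribute at most
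$$2c_0g\ln(576|\mathcal Q|)\le14c_0\Gamma<\Gamma/12 .$$
This is a contradiction. ∎

Choose $\theta$ so that $n\theta\langle V,q\rangle=c_0g\sqrt n/(30\epsilon)$. This is the gap between the means of the answer to $q$ under $P_0$ and $(1+\theta V)P_0$. The list of possible $V$ is finite, so $\max|\theta V|\le1/2$ for large $n$.

By (8) and Lemma 4.1, the transcript laws are within $0.1+o(1)$. Since $\mathbb E_{P_0}q^2\le\|q\|_*^2\le g^2$, the answer has standard deviation at most $g\sqrt{2n}$ under both laws. For sufficiently small $\epsilon$, this is at most a twentieth of the gap. The error is therefore $\Omega(g\sqrt n/\epsilon)$, and $g\ge\Gamma/L$. ∎

## C Three Owners

With three owners, a one-sided query takes one function from each of two owners and a family from the third.

**Proposition C.1.** There is a testing problem on $O(\ell)$-bit records that three owners solve with an $\epsilon$-DP transcript from $O(\epsilon^{-6})$ records, but whose one-sided cost is $2^{\Omega(\ell)}$.

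*Proof.* A record has a uniform type bit, known to all owners, and a vector $x=(x_1,x_2,x_3)\in(\mathbb F_2^{2\ell})^3$. Owner $j$ holds $x_j$. Under $P_0$, the vector $x$ is uniform. For a subspace $W$ of dimension $3\ell$, the law $P_W$ draws $x$ uniformly from $W$ for type 0 and from $W^\perp$ for type 1. The task is to distinguish $P_0$ from all the $P_W$.

*Protocol.* Split the records into pairs $(x,x')$. Owner $j$ applies randomized response to $(-1)^{\langle x_j,x_j'\rangle}$ if the types differ, and to zero otherwise. The product of the three signs has mean $\kappa^3/2$ under $P_W$, and $\kappa^32^{-6\ell}/2$ under $P_0$. So $O(\epsilon^{-6})$ pairs suffice.

*Lower bound.* Choose $W$ uniformly. By symmetry, consider type 0 and fix the functions $\phi_1,\phi_2$ of the first two owners. For any $\psi$ bounded by one, the two expectations of $\phi_1\phi_2\psi$ differ by at most $\|v\|_2$, where
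$$v(u_3)=\sum_{u_1,u_2}\hat\phi_1(u_1)\hat\phi_2(u_2)\,\mathbf 1\big[(u_1,u_2,u_3)\in W^\perp\setminus\{0\}\big].$$

Every nonzero vector lies in $W^\perp$ with the same probability, which is at most $2^{-3\ell}$. Every pair of distinct nonzero vectors does so with the same probability, which is at most $2^{-6\ell}$.

For fixed $u_3$, the coefficients of the nonzero vectors have sum of squares at most one. By Fourier inversion at zero, their sum is at most two in absolute value. Thus
$$\mathbb E_W\|v\|_2^2\le2^{2\ell}\big(2^{-3\ell}+4\cdot2^{-6\ell}\big)\le2^{1-\ell}.$$
By Markov's inequality, an oracle that answers according to $P_0$ is valid for $P_W$ throughout an algorithm of cost $s$, except with probability $O(s^22^{-\ell/2})$. Hence $s=2^{\Omega(\ell)}$. ∎
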